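\documentclass[pra,onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Static trade-off capacities of the Hadamard states with a qubit receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two parties who share a noisy quantum state can use it to trade forward classical communication, forward quantum communication, and entanglement against one another. The known formula for the achievable rates optimizes over joint instruments on arbitrarily many copies of the state. Br\'adler, Hayden, Touchette, and Wilde solved the corresponding problem for Hadamard channels and asked about the states that these channels produce. We answer their question when the receiver's system is a qubit. This covers every state obtained by sending half of a pure state through a qubit dephasing channel. The full three-dimensional capacity region is generated by one explicit curve, and it is additive with the region of every other finite-dimensional bipartite state. In the optimal protocol the sender deliberately discards part of her system before distilling. This beats time-sharing exactly when the state is both mixed and entangled, and for weakly dephased Bell pairs it saves an unbounded factor in communication. The converse rests on a sharp form of Mrs.\ Gerber's lemma for a qubit that has arbitrary populations and is entangled with an arbitrary finite-dimensional reference. We do not settle the case of general Hadamard states with larger receivers.
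\end{abstract}

\maketitle

\section{Introduction}

A noisy state shared by Alice and Bob is a resource, but exploiting it requires communication. The hashing protocol distills ebits at the rate of the coherent information $I(A\rangle B)$ and spends classical bits at the rate $I(A;E)$, where $E$ purifies the state~\cite{BDSW,DW}. Devetak, Harrow, and Winter asked what can be done with less communication and found regularized formulas for several such trade-offs~\cite{DHW}. Hsieh and Wilde then described the whole \emph{static} capacity region, which consists of all achievable net rates of classical communication, quantum communication, and entanglement~\cite{HW}. Their formula involves arbitrary instruments on an unbounded number of copies, so it does not by itself determine the region of a given state.

The analogous \emph{dynamic} problem, in which the noisy resource is a channel, is better understood. Building on work of Devetak and Shor~\cite{DS}, Br\'adler, Hayden, Touchette, and Wilde proved single-letter trade-off formulas for the Hadamard channels, whose complements break entanglement~\cite{BHTW}. The reason is that a classical variable $Y$ lies between the receiver and the environment, and conditioning on $Y$ separates one channel use from the others. They closed by proposing the static problem for the states that Hadamard channels produce.

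The static problem has an additional difficulty. Alice can lower her communication cost by discarding a quantum system $F$, and this system may depend jointly on all of her copies. Conditioning on the variable $Y$ of the first copy still gives a legitimate strategy for the remaining copies. What is left over for the first copy, however, is not the performance of any evident strategy, because the other copies have made $F$ noisy.

One face of the region is known, since the one-way distillable entanglement of a degradable state is its coherent information~\cite{LDS}. The most complete study of the other faces that we know is due to Wilde~\cite{Wilde}. He determined the regions of erased pure states, symmetrically extendible states, and locally flagged mixtures of pure states. For maximally correlated states he gave an additive outer bound and showed that discarding a nonorthogonal quantum system can help. For qubit dephasing aligned with the Schmidt basis of the input, he reduced the one-copy problem to a concave envelope and found the slope of the trade-off at the origin. He left the rest of that trade-off open, even for a dephased Bell pair, along with the case of non-aligned inputs. Polloreno has since shown that distillation with limited communication is superadditive in general~\cite{Polloreno}.

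Here we determine the static capacity region of every Hadamard state in which Bob holds a qubit (Theorem~\ref{thm:main}). These are exactly the outputs of a qubit dephasing channel acting on half of a pure state, aligned or not. The answer is a closed formula with one real parameter. Neither collective preprocessing nor any preliminary measurement by Alice is needed. Moreover, the region is additive with that of an \emph{arbitrary} finite-dimensional partner state, which is the static counterpart of the additivity lemmas of Ref.~\cite{BHTW}. As an application we obtain the exact forward communication cost of distilling entanglement from these states at every rate.

The proof removes the noise from $F$. We show that a noisy $F$ can always be replaced by a pair of pure states that carries the same information about $Y$, carries at least as much about the environment, and can be prepared by Alice from a single copy. This is a quantum form (Theorem~\ref{thm:gerber}) of Mrs.\ Gerber's lemma of Wyner and Ziv~\cite{WZ}. We derive it from Frenkel's integral formula for the relative entropy~\cite{Frenkel}, a monotonicity property of the trace norm, and the classical single-crossing argument~\cite{KN}.

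Our result falls short of the full question of Ref.~\cite{BHTW}. It covers qubit receivers and tensor products of such states, but it says nothing about general qudit dephasing or about cloning channels.

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:review} recalls the static capacity theorem. Section~\ref{sec:main} contains the main theorem and its proof, apart from the entropy inequality, which occupies Section~\ref{sec:gerber}. Sections~\ref{sec:curve} and~\ref{sec:gain} describe the trade-off curve and compare it with time-sharing.

\section{Definitions and Notation}\label{sec:def}

All systems are finite dimensional. Entropies are measured in bits, $H_2$ is the binary entropy, and $\epsilon*q=\epsilon(1-q)+(1-\epsilon)q$. Following custom, $E$ denotes the environment inside an entropy and the entanglement rate elsewhere.

\subsection{Hadamard States}

Let $\ket{\psi}^{ABE}$ purify $\rho^{AB}$. We call $\rho^{AB}$ a \emph{Hadamard state} if $\psi^{AE}$ is separable. Sending half of a pure state through a Hadamard channel always produces such a state.

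\begin{lemma}\label{lem:form}
Let $\rho^{AB}$ be a Hadamard state with $\dim B=2$. In a suitable orthonormal basis of $B$ it has a purification
\begin{equation}\label{eq:form}
\ket{\psi}^{ABE}=\sum_{y=0}^{1}\sqrt{\mu_y}\,\ket{\alpha_y}^A\ket{y}^B\ket{\xi_y}^E,
\end{equation}
where $\mu_0,\mu_1>0$, $\mu_0+\mu_1=1$, the vectors are normalized, and the overlaps $a\equiv\braket{\alpha_0}{\alpha_1}$ and $\lambda\equiv\braket{\xi_0}{\xi_1}$ lie in $[0,1]$.
\end{lemma}

\begin{proof}
The separable state $\psi^{AE}$ has rank at most two. We claim that it is a mixture of two pure product states with positive weights. If its rank is one, take the same product state twice. Otherwise, choose two linearly independent product vectors from a separable decomposition. If they share a tensor factor, then every vector in their span is a product, and the spectral decomposition will do. If they do not, then their span contains no further product vector, so the decomposition involves only these two.

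Any two purifications of $\psi^{AE}$ on the qubit $B$ differ by a unitary on $B$, which gives (\ref{eq:form}). The phases of the overlaps can be absorbed into $\ket{1}^B$.
\end{proof}

\smallskip
The state (\ref{eq:form}) results from sending half of $\sum_y\sqrt{\mu_y}\ket{\alpha_y}\ket{y}$ through the qubit dephasing channel that multiplies off-diagonal entries by $\lambda$. In the notation of Ref.~\cite{BHTW}, $\lambda=1-p$. The aligned case is $a=0$.

Set $z\equiv\mu_0-\mu_1$ and $m\equiv2\sqrt{\mu_0\mu_1}$, so that $z^2+m^2=1$. A mixture of two pure states with weights $\mu_0,\mu_1$ and overlap $t\in[0,1]$ has entropy
\begin{equation}\label{eq:g}
g(t)\equiv H_2\!\left(\frac{1+r_t}{2}\right),\qquad r_t\equiv\sqrt{z^2+m^2t^2}.
\end{equation}
The function $g$ is continuous and strictly decreasing, with $g(1)=0$. For the state (\ref{eq:form}),
\begin{equation}\label{eq:entropies}
H(BE)=H(A)=g(a),\qquad H(B)=H(AE)=g(\lambda a),\qquad H(E)=g(\lambda).
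\end{equation}

\subsection{Coherence of a Qubit with a Reference}

Let $\omega$ be a state of a qubit $Y$ and a reference system $G$, and let $Z$ be the Pauli operator $\sigma_Z$ on $Y$. For every real $u$ define
\[
\omega_u\equiv\frac{1+u}{2}\,\omega+\frac{1-u}{2}\,Z\omega Z .
\]
Thus $\omega_1=\omega$, the state $\omega_0$ is completely dephased, and $\omega_\lambda$ is the output of the dephasing channel above. For $|u|>1$ the operator $\omega_u$ has unit trace but need not be positive. The relative entropy of coherence~\cite{BCP} of $Y$ in the presence of $G$ is
\[
\Gamma(\omega)\equiv H(\omega_0)-H(\omega).
\]
It equals the relative entropy of $\omega$ with respect to $\omega_0$, so it cannot increase under a channel on $G$.

We will compare $\omega$ with the states of a lone qubit,
\[
\theta(t)\equiv\frac12\begin{pmatrix}1+z& mt\\ mt&1-z\end{pmatrix},\qquad 0\le t\le1 .
\]
They satisfy $\theta(t)_\lambda=\theta(\lambda t)$ and
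\begin{equation}\label{eq:Gtheta}
\Gamma(\theta(t))=g(0)-g(t).
\end{equation}

\section{Review of the Static Capacity Region}\label{sec:review}

Alice and Bob share many copies of $\rho^{AB}$. They may consume and generate classical communication, quantum communication, and ebits. All communication runs from Alice to Bob, and the error must vanish asymptotically. Let $(C,Q,E)$ be the net rates per copy, counted as positive for generation. The closure of the set of achievable triples is the static capacity region $\cC(\rho)$. Section~2.1 of Ref.~\cite{Wilde} gives the formal definition of a code.

An \emph{instrument} $V$ is a finite family of operators $V_x:A\to SF$ with $\sum_xV_x^\dagger V_x=I$. Alice records the outcome in $X$, keeps $S$, and discards $F$. Applied to $\ket{\psi}^{ABE}$, it leaves a pure state of $SFBE$ for each outcome. Define
\begin{align}
J_1(V)&\equiv-I(SX;E|B)=-H(E|FX)-H(E|B),\label{eq:J1}\\
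J_2(V)&\equiv I(S\rangle BX)=H(B|X)-H(EF|X),\label{eq:J2}\\
J_3(V)&\equiv I(S\rangle BX)-I(X;E|B)=H(BE|X)-H(EF|X)-H(E|B).\label{eq:J3}
\end{align}
The right-hand forms follow from the purity of the conditional states. The term $H(E|B)$ does not depend on $V$. The \emph{one-copy region} $\cC^{(1)}(\rho)$ is the set of triples that satisfy
\begin{equation}\label{eq:onecopy}
C+2Q\le J_1(V),\qquad Q+E\le J_2(V),\qquad C+Q+E\le J_3(V)
\end{equation}
for some instrument $V$. We use the following coding theorem without proof.

\begin{theorem}[Hsieh and Wilde~\cite{HW}, in the form of Theorem~3.1 of Ref.~\cite{Wilde}]\label{thm:HW}
For every bipartite state $\rho$,
\[
\cC(\rho)=\overline{\bigcup_{n\ge1}\frac1n\,\cC^{(1)}(\rho^{\otimes n})}.
\]
\end{theorem}

Let $\cU$ be the cone of triples for which all three left-hand sides in (\ref{eq:onecopy}) are nonpositive. It is generated by teleportation, super-dense coding, and entanglement distribution. Adding $\cU$ leaves $\cC^{(1)}(\rho)$ and $\cC(\rho)$ unchanged. The vector $J=(J_1,J_2,J_3)$ adds under tensor products of instruments. It also averages when Alice picks an instrument at random and includes her choice in $X$. Hence $\cC^{(1)}(\rho)$ is convex.

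\section{Single-Letterization of the Static Region}\label{sec:main}

Fix a state of the form (\ref{eq:form}). For $b\in[a,1]$ define a yield and a cost,
\begin{align}
D(b)&\equiv g(\lambda a)-g(\lambda b),\label{eq:D}\\
R(b)&\equiv\bigl[g(\lambda b)-g(b)\bigr]-\bigl[g(\lambda a)-g(a)\bigr].\label{eq:R}
\end{align}
Let $\cS(\rho)$ be the set of triples that satisfy
\begin{equation}\label{eq:S}
C+2Q\le-R(b),\qquad Q+E\le D(b),\qquad C+Q+E\le D(b)
\end{equation}
for some $b\in[a,1]$. Equivalently, $\cS(\rho)$ is the sum of the cone $\cU$ and the compact curve
\begin{equation}\label{eq:curve}
\gamma(b)\equiv\bigl(0,\,-\tfrac12R(b),\,D(b)+\tfrac12R(b)\bigr),\qquad a\le b\le1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\rho^{AB}$ be a Hadamard state with $\dim B=2$. Then
\[
\cC(\rho)=\cC^{(1)}(\rho)=\cS(\rho).
\]
Furthermore, for every finite-dimensional bipartite state $\tau$,
\[
\cC^{(1)}(\rho\otimes\tau)=\cS(\rho)+\cC^{(1)}(\tau),\qquad
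\cC(\rho\otimes\tau)=\cS(\rho)+\cC(\tau).
\]
\end{theorem}

The theorem follows from Lemmas~\ref{lem:direct} and~\ref{lem:split} below. The first exhibits the optimal strategy.

\begin{lemma}\label{lem:direct}
For each $b\in[a,1]$ there is an instrument $V^{(b)}$ with one outcome such that $J(V^{(b)})=(-R(b),D(b),D(b))$.
\end{lemma}

\begin{proof}
Choose unit vectors with $\braket{f_0}{f_1}=b$ and $\braket{s_0}{s_1}=a/b$, where the last overlap is arbitrary if $a=b=0$. The assignment
\begin{equation}\label{eq:iso}
\ket{\alpha_y}^A\mapsto\ket{s_y}^S\ket{f_y}^F
\end{equation}
preserves inner products, so it extends to an isometry on $A$ after $S$ is enlarged if necessary. In the resulting state $H(F)=g(b)$ and $H(EF)=g(\lambda b)$. Substitute these values and (\ref{eq:entropies}) into (\ref{eq:J1})--(\ref{eq:J3}).
\end{proof}

\smallskip
The converse needs the following entropy inequality, which we prove in Section~\ref{sec:gerber}.

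\begin{theorem}\label{thm:gerber}
Let $\omega$ be a state of a qubit $Y$ and a finite-dimensional system $G$, and suppose that $Y$ has populations $\mu_0,\mu_1>0$ in the eigenbasis of $Z$. Then there is a number $b\in[0,1]$ such that
\begin{align}
\Gamma(\omega)&=\Gamma(\theta(b)),\label{eq:ga}\\
\Gamma(\omega_\lambda)&\le\Gamma(\theta(\lambda b))\quad\text{for all }\lambda\in[0,1],\label{eq:gb}\\
\|\omega-\omega_0\|_1&\le mb .\label{eq:gc}
\end{align}
\end{theorem}

In words, among all states with given populations and given coherence, a qubit that is uncorrelated with its reference retains the most coherence under dephasing. Inequality (\ref{eq:gc}) will guarantee that Alice can actually implement the comparison.

\begin{lemma}\label{lem:split}
Let $\rho^{A_1B_1}$ have the form (\ref{eq:form}), and let $\tau^{A_2B_2}$ be arbitrary. For every instrument $V$ on $A_1A_2$ there are a number $b\in[a,1]$ and an instrument $V'$ on $A_2$ such that, component by component,
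\[
J(V)\le\bigl(-R(b),D(b),D(b)\bigr)+J(V').
\]
\end{lemma}

\begin{proof}
Let $\ket{\phi}^{A_2B_2E_2}$ purify $\tau$, and define the unnormalized vectors
\[
\ket{\chi_{xy}}\equiv\sqrt{\mu_y}\,V_x\bigl(\ket{\alpha_y}\otimes\ket{\phi}\bigr)
\]
on $SFB_2E_2$. Given the outcome $x$, the unnormalized global state is $\sum_y\ket{y}^{B_1}\ket{\xi_y}^{E_1}\ket{\chi_{xy}}$. Entropies that involve $Y$ refer to the state obtained by measuring $B_1$ in the basis $\{\ket{y}\}$ and recording the result in $Y$.

\emph{Step 1: an instrument for the partner.} Put $V'_{xy}\equiv\sqrt{\mu_y}\,V_x(\ket{\alpha_y}\otimes I)$. This is an instrument on $A_2$ with outcome $XY$, and its unnormalized conditional states are the vectors $\ket{\chi_{xy}}$. Since $Y$ can be obtained from $B_1$, data processing gives
\begin{align}
H(B_1B_2|X)&\le H(B_1|X)+H(B_2|XY),\label{eq:s1}\\
H(B_1E_1B_2E_2|X)&\le H(B_1E_1|X)+H(B_2E_2|XY).\label{eq:s2}
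\end{align}
Once $B_1$ is traced out, $E_1$ can be prepared from $Y$. Therefore
\begin{equation}\label{eq:s3}
H(E_1E_2|FX)\ge H(E_1|FX)+H(E_2|FXY).
\end{equation}
Adding the identity $H(F|X)=I(Y;F|X)+H(F|XY)$ to (\ref{eq:s3}) yields
\begin{equation}\label{eq:s4}
H(E_1E_2F|X)\ge I(Y;F|X)+H(E_1|FX)+H(E_2F|XY).
\end{equation}
This step is the conditioning argument of Refs.~\cite{DS,BHTW}.

\emph{Step 2: the leftover terms are coherences.} Let $G\equiv XSB_2E_2$, and define a state of a qubit and $G$ by
\[
\omega\equiv\sum_{x,y,y'}\ketbra{y}{y'}\otimes\ketbra{x}{x}\otimes\Tr_F\ketbra{\chi_{xy}}{\chi_{xy'}} .
\]
The completeness of $V$ gives $\Tr_G\omega=\theta(a)$.

For each $x$, the corresponding block of $\omega$ is a marginal of the pure state $\sum_y\ket{y}\ket{\chi_{xy}}$, with complementary system $F$. The operator $\omega_\lambda$ is the actual state of $B_1G$, whose complementary system for each $x$ is $E_1F$. Hence
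\[
H(\omega)=H(X)+H(F|X),\quad
H(\omega_\lambda)=H(X)+H(E_1F|X),\quad
H(\omega_0)=H(XY)+H(F|XY).
\]
Taking differences, we find
\begin{align}
H(E_1|FX)&=\Gamma(\omega)-\Gamma(\omega_\lambda),\label{eq:c1}\\
I(Y;F|X)+H(E_1|FX)&=H(Y|X)-\Gamma(\omega_\lambda).\label{eq:c2}
\end{align}
Next let $\omega'$ be the marginal of $\omega$ on the qubit and $X$. The actual state of $B_1X$ is $\omega'_\lambda$. The actual state of $B_1E_1X$ is the image of $\omega'$ under the isometry $\ket{y}\mapsto\ket{y}\ket{\xi_y}$. Discarding $X$ cannot increase $\Gamma$, so
\begin{align}
H(Y|X)-H(B_1|X)&=\Gamma(\omega'_\lambda)\ge\Gamma(\theta(\lambda a)),\label{eq:c3}\\
H(Y|X)-H(B_1E_1|X)&=\Gamma(\omega')\ge\Gamma(\theta(a)).\label{eq:c4}
\end{align}

\emph{Step 3: comparison with a lone qubit.} Take $b$ from Theorem~\ref{thm:gerber} applied to $\omega$. The trace norm contracts under partial trace, so (\ref{eq:gc}) gives
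\[
mb\ge\|\omega-\omega_0\|_1\ge\|\theta(a)-\theta(0)\|_1=ma .
\]
Thus $b\in[a,1]$.

Write $h\equiv H(E_1|B_1)=g(a)-g(\lambda a)$, and note that $H(E_1E_2|B_1B_2)=h+H(E_2|B_2)$. By (\ref{eq:s3}), (\ref{eq:c1}), (\ref{eq:ga}), and (\ref{eq:gb}),
\[
J_1(V)-J_1(V')\le\Gamma(\omega_\lambda)-\Gamma(\omega)-h\le g(b)-g(\lambda b)-h=-R(b).
\]
By (\ref{eq:s1}), (\ref{eq:s4}), (\ref{eq:c2}), (\ref{eq:c3}), and (\ref{eq:gb}),
\[
J_2(V)-J_2(V')\le\Gamma(\omega_\lambda)-\Gamma(\theta(\lambda a))\le g(\lambda a)-g(\lambda b)=D(b).
\]
By (\ref{eq:s2}), (\ref{eq:s4}), (\ref{eq:c2}), (\ref{eq:c4}), and (\ref{eq:gb}),
\[
J_3(V)-J_3(V')\le\Gamma(\omega_\lambda)-\Gamma(\theta(a))-h\le g(a)-g(\lambda b)-h=D(b).
\]
In each line we evaluated $\Gamma(\theta(\cdot))$ using (\ref{eq:Gtheta}).
\end{proof}

\smallskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:direct} and product instruments give $\cS(\rho)+\cC^{(1)}(\tau)\subseteq\cC^{(1)}(\rho\otimes\tau)$. Conversely, suppose that a triple satisfies (\ref{eq:onecopy}) for an instrument $V$ on $\rho\otimes\tau$, and take $b$ and $V'$ from Lemma~\ref{lem:split}. The point $\gamma(b)$ satisfies all of (\ref{eq:S}) with equality. Subtracting it leaves a triple that satisfies (\ref{eq:onecopy}) for $V'$. This proves the additivity of the one-copy region.

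If $\tau$ is one dimensional, then $\cC^{(1)}(\tau)=\cU$, and we obtain $\cC^{(1)}(\rho)=\cS(\rho)$. In particular $\cS(\rho)$ is convex. Removing the copies of $\rho$ one at a time now gives
\[
\frac1n\,\cC^{(1)}(\rho^{\otimes n}\otimes\tau^{\otimes n})=\cS(\rho)+\frac1n\,\cC^{(1)}(\tau^{\otimes n}).
\]
By Theorem~\ref{thm:HW}, $\cC(\rho\otimes\tau)$ is therefore the closure of $\cS(\rho)+\cC(\tau)$. This set is already closed, because it is the sum of the compact curve (\ref{eq:curve}) and the closed set $\cC(\tau)$. Taking $\tau$ one dimensional once more gives $\cC(\rho)=\cS(\rho)$.
\end{proof}

\section{Mrs.\ Gerber's Lemma with a Quantum Reference}\label{sec:gerber}

The idea behind Theorem~\ref{thm:gerber} is to run the dephasing backwards. For $u>1$ the operator $\omega_u$ can develop negative eigenvalues. Their total weight,
\[
N_\omega(u)\equiv\tfrac12\bigl(\|\omega_u\|_1-1\bigr),
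\]
determines the coherence at every dephasing strength. We will show that $N_\omega$ crosses the corresponding function of a lone qubit at most once.

The first lemma is a special case of Frenkel's formula~\cite{Frenkel}. We include a direct proof.

\begin{lemma}\label{lem:integral}
For $0\le\lambda\le1$,
\[
(\ln2)\,\Gamma(\omega_\lambda)=\int_1^\infty N_\omega(u)\,k_\lambda(u)\,du,\qquad
k_\lambda(u)\equiv\frac{2\lambda^2}{u(u^2-\lambda^2)} .
\]
\end{lemma}

\begin{proof}
As $L\to\infty$, we have $\int_0^L\ln(x+s)\,ds=L\ln L-L+x(1+\ln L)-x\ln x+O(1/L)$. Sum this over the eigenvalues of $\omega_0$ and of $\omega_\lambda$. The two operators have the same trace, so
\begin{equation}\label{eq:logdet}
(\ln2)\,\Gamma(\omega_\lambda)=\int_0^\infty\bigl[\ln\det(\omega_0+s)-\ln\det(\omega_\lambda+s)\bigr]ds .
\end{equation}

Put $K\equiv\omega-\omega_0$ and $K_s\equiv(\omega_0+s)^{-1/2}K(\omega_0+s)^{-1/2}$ for $s>0$. Since $\omega_0\pm K\ge0$, the eigenvalues $\nu$ of $K_s$ lie in $(-1,1)$. Since $ZK_sZ=-K_s$, the nonzero ones come in pairs $\pm\nu$. The integrand in (\ref{eq:logdet}) is therefore
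\[
-\ln\det(I+\lambda K_s)=-\sum_{\nu>0}\ln(1-\lambda^2\nu^2)=\sum_{\nu>0}\int_{1/\nu}^\infty k_\lambda(u)\,du .
\]
The number of eigenvalues above $1/u$ equals the number below $-1/u$. By Sylvester's law of inertia, this is the number of negative eigenvalues of $\omega_u+s$. Its integral over $s>0$ is the total weight of the negative eigenvalues of $\omega_u$, which is $N_\omega(u)$. All terms are nonnegative, so we may exchange the two integrals.
\end{proof}

\smallskip
The second lemma is the key step. For a lone qubit, the function in it is constant as soon as $\omega_u$ fails to be positive.

\begin{lemma}\label{lem:mono}
Let $z=\Tr Z\omega$ and $T(u)\equiv\|\omega_u\|_1$. Then $\bigl(T(u)^2-z^2\bigr)/u^2$ is nonincreasing for $u>0$.
\end{lemma}

\begin{proof}
Fix $u>0$ and write $\omega_u=O|\omega_u|$, where $O$ is a Hermitian unitary that commutes with $\omega_u$. Set $W\equiv\frac12(ZO+OZ)$. This operator is Hermitian, and $W^2=\frac14(2I+ZOZO+OZOZ)$. We have $\Tr Z\omega_u=z$ and $\omega_0=\frac12(\omega_u+Z\omega_uZ)$. Taking real parts of the traces gives
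\begin{align*}
z&=\Tr\bigl(ZO|\omega_u|\bigr)=\Tr\bigl(W|\omega_u|\bigr),\\
\Tr O\omega_0&=\tfrac12\Tr\bigl((I+ZOZO)|\omega_u|\bigr)=\Tr\bigl(W^2|\omega_u|\bigr).
\end{align*}
The Cauchy--Schwarz inequality for the positive functional $\Tr(\,\cdot\,|\omega_u|)$ now yields
\begin{equation}\label{eq:CS}
z^2\le T(u)\Tr O\omega_0 .
\end{equation}

For every $v$ we have $T(v)\ge\Tr O\omega_v$, with equality at $v=u$. If $T$ is differentiable at $u$, it follows that $T'(u)=\Tr O(\omega-\omega_0)$, and so $T(u)-uT'(u)=\Tr O\omega_0$. At such a point, (\ref{eq:CS}) gives
\[
\frac{d}{du}\,\frac{T^2-z^2}{u^2}=\frac{2}{u^3}\bigl(z^2-T\,(T-uT')\bigr)\le0 .
\]
The function $T$ is Lipschitz. The quotient is therefore locally absolutely continuous, and its derivative is nonpositive almost everywhere.
\end{proof}

\smallskip
\begin{proof}[Proof of Theorem~\ref{thm:gerber}]
For $u\ge1$ define
\[
\beta(u)\equiv\frac{\sqrt{T(u)^2-z^2}}{mu}.
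\]
We have $\beta(1)=1$ because $T(1)=1$. By Lemma~\ref{lem:mono}, $\beta$ is nonincreasing, and its limit at infinity is $\beta_\infty=\|\omega-\omega_0\|_1/m$.

For the lone qubit, a direct calculation gives
\[
N_{\theta(t)}(u)=\tfrac12\max\Bigl\{\sqrt{z^2+m^2t^2u^2}-1,\;0\Bigr\},
\]
which is nondecreasing in $t$. Since $T(u)\ge1$, the definition of $\beta$ says that
\begin{equation}\label{eq:match}
N_\omega(u)=N_{\theta(\beta(u))}(u).
\end{equation}
Hence $N_{\theta(\beta_\infty)}\le N_\omega\le N_{\theta(1)}$ on $[1,\infty)$, and Lemma~\ref{lem:integral} gives $\Gamma(\theta(\beta_\infty))\le\Gamma(\omega)\le\Gamma(\theta(1))$. By continuity there is a $b\in[\beta_\infty,1]$ with $\Gamma(\theta(b))=\Gamma(\omega)$. This proves (\ref{eq:ga}) and (\ref{eq:gc}).

It remains to prove (\ref{eq:gb}), and we may assume that $\lambda<1$. Let $u_*\equiv\sup\{u\ge1:\beta(u)\ge b\}$, which may be infinite. By (\ref{eq:match}), the difference $\delta\equiv N_{\theta(b)}-N_\omega$ is nonpositive for $u<u_*$ and nonnegative for $u>u_*$. The ratio
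\[
\eta(u)\equiv\frac{k_\lambda(u)}{k_1(u)}=\frac{\lambda^2(u^2-1)}{u^2-\lambda^2}
\]
is nondecreasing, with $\eta(1)=0$ and $\eta(\infty)=\lambda^2$. Equation (\ref{eq:ga}) and Lemma~\ref{lem:integral} give $\int_1^\infty\delta\,k_1\,du=0$, where the integral converges absolutely. Therefore
\[
(\ln2)\bigl[\Gamma(\theta(\lambda b))-\Gamma(\omega_\lambda)\bigr]
=\int_1^\infty\delta(u)\,k_1(u)\,\bigl[\eta(u)-\eta(u_*)\bigr]\,du\ge0,
\]
because the integrand is nonnegative on both sides of $u_*$.
\end{proof}

\smallskip
The following consequence explains the name of this section. Let $\Lambda$ be the channel that applies $Z$ with probability $\epsilon\in[0,1/2]$, and let $\Delta$ be complete dephasing. For a state of $n$ qubits and a reference, write $\Gamma_n(\omega)\equiv H(\Delta^{\otimes n}\omega)-H(\omega)$.

\begin{corollary}\label{cor:n}
Let $\omega$ be a state of $n$ qubits and a finite-dimensional reference. If $\Gamma_n(\omega)=n[1-H_2(q)]$ with $q\in[0,1/2]$, then
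\[
\Gamma_n(\Lambda^{\otimes n}\omega)\le n\bigl[1-H_2(\epsilon*q)\bigr].
\]
Equality holds for $n$ copies of the qubit state $\frac12[I+(1-2q)\sigma_X]$.
\end{corollary}

\begin{proof}
Define $\varphi(1-H_2(q))\equiv1-H_2(\epsilon*q)$. This function is concave~\cite{WZ}.

For $n=1$, apply $\sigma_X$ to the qubit with probability $1/2$ and record the choice in the reference. This makes the populations equal and leaves every $\Gamma(\omega_\lambda)$ unchanged. Theorem~\ref{thm:gerber} with $\lambda=1-2\epsilon$ then gives $\Gamma(\Lambda\omega)\le\varphi(\Gamma(\omega))$.

For general $n$, let $\Gamma^{(i)}$ be the coherence of qubit $i$ with all other systems as its reference. Telescoping gives $\Gamma_n(\omega)=\sum_i\Gamma^{(i)}(\Delta_{<i}\omega)$. Since $\Delta\Lambda=\Delta$, and since the channels on the later qubits act only on the reference,
\[
\Gamma^{(i)}(\Delta_{<i}\Lambda^{\otimes n}\omega)\le\Gamma^{(i)}(\Lambda_i\Delta_{<i}\omega)\le\varphi\bigl(\Gamma^{(i)}(\Delta_{<i}\omega)\bigr).
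\]
Sum over $i$ and use concavity. The equality case is a direct calculation.
\end{proof}

\smallskip
Suppose that the qubits hold a classical string $U^n$ in the $\sigma_X$ basis. Then $\Gamma_n=n-H(U^n|G)$, and $\Lambda$ is a binary symmetric channel. In this case Corollary~\ref{cor:n} is the lemma of Wyner and Ziv with quantum side information $G$. Hirche and Reeb studied the more general situation in which the added noise bit has quantum side information too, and there the classical bound can fail~\cite{HR}. We make no claim about that situation. We also note that Corollary~\ref{cor:n} could be deduced from Frenkel's formula and the classical lemma alone. Lemma~\ref{lem:mono} is what handles unequal populations.

\section{Parametrization of the Trade-off Curve}\label{sec:curve}

The endpoints of the curve are familiar. At $b=a$ Alice discards everything, and $R=D=0$. At $b=1$ she discards nothing, and (\ref{eq:entropies}) gives the hashing rates $D=I(A\rangle B)$ and $R=I(A;E)$. In between, she splits her system according to (\ref{eq:iso}) and distills from the part that she keeps.

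The state (\ref{eq:form}) is mixed exactly when $\lambda<1$. It is entangled exactly when $\lambda>0$ and $a<1$: in that case $I(A\rangle B)>0$, and otherwise it is visibly separable. If $\lambda=1$, then $R$ vanishes identically. If $\lambda=0$ or $a=1$, then $D$ vanishes identically. The remaining case is described by the next corollary.

\begin{corollary}\label{cor:cost}
Let $\rho^{AB}$ be a mixed, entangled Hadamard state with $\dim B=2$. The functions $D$ and $R$ are strictly increasing on $[a,1]$. The least rate of forward classical communication needed to distill $D(b)$ ebits per copy, with no net quantum communication, is $R(b)$. For $a<b<1$, the marginal price of an ebit is
\begin{equation}\label{eq:price}
\frac{dR}{dD}=\frac{\kappa(r_b)}{\lambda^2\,\kappa(r_{\lambda b})}-1,\qquad
\kappa(r)\equiv\frac{\operatorname{artanh}r}{r}.
\end{equation}
\end{corollary}

\begin{proof}
Differentiating (\ref{eq:g}) gives $g'(t)=-m^2t\,\kappa(r_t)/\ln2$ for $0<t<1$. Therefore
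\[
D'(b)=\frac{m^2b}{\ln2}\,\lambda^2\kappa(r_{\lambda b}),\qquad
R'(b)=\frac{m^2b}{\ln2}\bigl[\kappa(r_b)-\lambda^2\kappa(r_{\lambda b})\bigr].
\]
Both are positive, because $\kappa$ is positive and increasing and $0<\lambda<1$. Their ratio is (\ref{eq:price}).

Now set $Q=0$ and $C\le0$ in (\ref{eq:S}). The third inequality follows from the second. So the yield $E$ is achievable with cost $-C$ exactly when $E\le D(b')$ and $-C\ge R(b')$ for some $b'$. Monotonicity completes the proof.
\end{proof}

\smallskip
As an example, take a Bell pair that suffers a phase flip with probability $\epsilon\in(0,1/2)$. Here $\mu_0=1/2$, $a=0$, and $\lambda=1-2\epsilon$. Writing $b=1-2q$ with $q\in[0,1/2]$, we find
\begin{equation}\label{eq:bell}
D=1-H_2(\epsilon*q),\qquad R=H_2(\epsilon*q)-H_2(q).
\end{equation}
The isometry (\ref{eq:iso}) amounts to an extra phase flip with probability $q$, whose record Alice discards. Theorem~\ref{thm:main} says that no joint operation on many pairs does better than this independent noise. The same curve governs common randomness generation from a binary symmetric source~\cite{AC}.

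\section{Measuring the Gain over Time-Sharing}\label{sec:gain}

The obvious way to save communication is to hash a fraction of the copies and ignore the rest. This traces out the chord between the endpoints of the curve $(D,R)$.

\begin{corollary}\label{cor:gain}
A Hadamard state with a qubit receiver admits a gain over this time-sharing strategy if and only if it is mixed and entangled. In that case the gain is strict at every yield strictly between $0$ and $I(A\rangle B)$.
\end{corollary}

\begin{proof}
For a pure or separable state, one of $R$ and $D$ vanishes identically, and there is nothing to gain. Otherwise, the convexity of $\cS(\rho)$ shows that $R$ is a convex function of $D$. It is not affine: as $b\to1$ we have $r_b\to1$ and $r_{\lambda b}\to r_\lambda<1$, so the slope (\ref{eq:price}) diverges. A convex function that is not affine lies strictly below its chord at all interior points.
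\end{proof}

\smallskip
The divergence means that the last ebits produced by hashing are arbitrarily expensive. For a numerical illustration, take $\epsilon=0.01$ in (\ref{eq:bell}). Hashing yields $0.919$ ebits for $0.081$ bits. The choice $q=0.11$ yields $0.477$ ebits for $0.023$ bits, where time-sharing would need $0.042$ bits.

In the spirit of Ref.~\cite{BHTW}, define the relative gain $G_{\mathrm{rel}}$ as the area under the chord divided by the area under the curve $R(D)$. For the Bell pair, the area under the chord is $\frac12H_2(\epsilon)[1-H_2(\epsilon)]$. The concavity of $H_2$ gives $R\le\epsilon H_2'(q)$ and $|dD/dq|\le H_2'(q)$. The area under the curve is therefore at most
\[
\epsilon\int_0^{1/2}H_2'(q)^2\,dq=\frac{\pi^2\epsilon}{6\ln^22}.
\]
It follows that
\[
G_{\mathrm{rel}}\ge\frac{3\ln^22}{\pi^2}\,\frac{H_2(\epsilon)\,[1-H_2(\epsilon)]}{\epsilon},
\]
which grows like $\log(1/\epsilon)$ as $\epsilon\to0$. The relative gain is thus unbounded within a family of two-qubit states.

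\section{Conclusion}

We have determined the static trade-off capacity region of every Hadamard state with a qubit receiver, and we have shown that it adds to the region of any other finite-dimensional state. One isometry on each copy, followed by standard protocols, attains every boundary point. The regions of tensor products of such states, with different parameters for each factor, follow by addition.

The question of Ref.~\cite{BHTW} in higher dimensions is not settled by this work. Step~1 of Lemma~\ref{lem:split} applies to every Hadamard state, so the obstacle is to replace a noisy discarded system by one that Alice can prepare from a single copy. Our replacement uses two features of the qubit. Dephasing moves a state along a straight line, and the involution $Z$ supplies the inequality (\ref{eq:CS}). The symmetric qudit dephasing channel retains the first feature but not the second, which makes it a natural next case.

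\end{document}
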